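\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\qqed}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf The price of cross-correlated errors in stationary spatial dynamic panels: a logarithmic minimax rate on the square lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{stationary SDPD} model of Parrella (2016) describes $p$ time series of length $T$ through a known spatial matrix and $2p$ coefficients, with an unrestricted error covariance. Its coefficients were claimed to be estimable at rate $T^{-1/2}$ in any dimension. We determine what is attainable for the largest autoregressive coefficient in absolute value, a parameter that is always identified. Errors are Gaussian and the autoregressive coefficients are bounded away from $\pm1$. With cross-uncorrelated errors, the minimax rate is $\min\{1,\sqrt{\log p/T}\}$ for every spatial matrix. With cross-correlated errors, it is $\min\{1,(\log p/\log T)^2\}$ for the ordinary rook matrix with $L_2$-normalized rows, provided that $p\ge(\log T)^3$ and that the bound on the spatial coefficients exceeds $1/2$. Uniform consistency is then possible exactly when $p=T^{o(1)}$, and an estimator that ignores the spatial matrix is rate optimal. The constant $1/2$ cannot be lowered. The lower bound rests on an embedding theorem: this one lattice can imitate any pair of real-diagonalizable vector autoregressions with a common variance and dimension up to a multiple of $\sqrt p$. For fixed $p$ and the least favourable spatial matrix, the exact rate is $T^{-1/(2p)}$.
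\end{abstract}

\section{Introduction}
Spatial dynamic panel data (SDPD) models are attractive because a known spatial matrix replaces the $p^2$ coefficients of a vector autoregression (VAR) by far fewer; see \cite{LeeYu} for a survey. The version of \cite{Dou} gives each location its own coefficients. Parrella \cite{Par} constrained that version and obtained the \emph{stationary SDPD} model
\begin{equation}\label{model}
[I_p-D(\lambda_0)W]\,y_t=D(\lambda_1)[I_p-D(\lambda_0)W]\,y_{t-1}+\varepsilon_t .
\end{equation}
Here $y_t\in\mathbb R^p$, the matrix $W$ has zero diagonal, and $D(\lambda_j)=\diag(\lambda_{j1},\dots,\lambda_{jp})$.

Two freedoms distinguish that proposal. The covariance $\Sigma^\varepsilon$ of the errors may be a full matrix, and $\lambda_0$ is only required to make $I_p-D(\lambda_0)W$ invertible. The model is estimated by solving a quadratic equation at each location and choosing one of the two roots. Theorem 4(ii) of \cite{Par} asserts the rate $T^{-1/2}$ for $L_2$-normalized weights and bounded $\lambda_0$, however fast $p$ grows.

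We ask how much of this any estimator can deliver. We study the \emph{persistence}
\[
r=\max_i|\lambda_{1i}|,
\]
which is the quantity needed to check the stationarity condition. It is always identified, and estimating it is easier than estimating $\lambda_1$ in the maximum norm. Throughout, the errors are Gaussian and $r\le\rho<1$.

First, with cross-uncorrelated errors the dimension is almost harmless. The minimax rate is $\sqrt{\log p/T}$, capped at one, for every $W$, and no root has to be chosen (Theorem \ref{thm:diag}).

Second, with cross-correlated errors the minimax rate is $(\log p/\log T)^2$, capped at one. This is our main result (Theorem \ref{thm:main}). It holds for the $L_2$-normalized rook matrix, for $p\ge(\log T)^3$ and any bound $\bar\lambda>1/2$ on the $|\lambda_{0i}|$. So the condition for uniform consistency changes from $\log p=o(T)$ to $\log p=o(\log T)$. When $p$ is a large enough power of $T$, no test can separate $r\le0.01$ from $r=0.99$. In particular, Theorem 4(ii) of \cite{Par} cannot hold under its stated assumptions, whichever estimator is used.

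Last, we locate the difficulty. The hard lattice models have a nearly singular spatial filter and a nearly singular error covariance. Taking $\bar\lambda<1/2$ restores consistency for $p\le T^{1/6}$ (Theorem \ref{thm:below}). For specially chosen spatial matrices, however, the logarithmic lower bound survives when $\operatorname{var}(y_t)=I_p$ (Theorem \ref{thm:white}), and the rate for fixed $p$ is $T^{-1/(2p)}$ however small $\bar\lambda$ is (Theorem \ref{thm:fixed}).

Earlier work on heterogeneous spatial panels gives consistency and limit laws under identification conditions and restrictions on cross-sectional dependence \cite{Dou,Aquaro,Chen}. For unrestricted systems, \cite{Xu} gives upper bounds for estimating the spectral radius, and \cite{Costa} studies the precision of stability estimates through Fisher information. The closest statistical lower bounds are those of \cite{TP,Tsiamis}, who show that weakly excited systems can require exponentially many observations. Their targets are the system matrices or a stabilizing controller, and they are free to choose the transition matrix. Here it must lie in a prescribed family with $2p$ parameters.

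The form of our rate comes from Anari, Oveis Gharan, Saberi and Srivastava \cite{Anari}. For $k>\log p$, they show that $k$ leading coefficients of a polynomial with $p$ nonnegative roots determine its largest root to relative accuracy $O((\log p/k)^2)$, and that this is nearly optimal. We borrow their Chebyshev test and their composition with Chebyshev polynomials. The main new step is to realize such polynomials as indistinguishable models (\ref{model}) with one standard spatial matrix.

Section \ref{sec:model} presents the structure of the model and the embedding theorem. Section \ref{sec:est} defines the estimators, and section \ref{sec:theory} gives the minimax rates. Section \ref{sec:restr} examines two possible remedies. The proofs are in the Appendix.

\section{The stationary SDPD model and its persistence}\label{sec:model}
We observe $y_1,\dots,y_T$ from the stationary solution of (\ref{model}) and write $\Sigma_j=E(y_ty_{t-j}^\top)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the $i$-th unit vector is $e_i$, and $w_i^\top$ is the $i$-th row of $W$. A prime marks a second model. Put
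\[
B=I_p-D(\lambda_0)W,\qquad A=B^{-1}D(\lambda_1)B=\Sigma_1\Sigma_0^{-1}.
\]
Then $y_t$ is a VAR with transition matrix $A$, and $r$ is the spectral radius of $A$.

If $S\Sigma_0S^\top=I_p$, we call $M=SAS^{-1}$ a \emph{standardized} transition matrix. The innovations of $Sy_t$ have covariance $I_p-MM^\top$, so $\|M\|<1$ when $\Sigma^\varepsilon$ is positive definite. Conversely, fix $\lambda_0,\lambda_1$ and any invertible $S$ such that $M=SAS^{-1}$ has norm below one. The positive definite matrix
\begin{equation}\label{cov}
\Sigma^\varepsilon=BS^{-1}(I_p-MM^\top)(BS^{-1})^\top
\end{equation}
then defines a model with $S\Sigma_0S^\top=I_p$.

\subsection{The case of cross-uncorrelated errors}
If $\Sigma^\varepsilon$ is diagonal, the components of $By_t$ are independent AR(1) processes with coefficients $\lambda_{1i}$. The lag-one autocorrelation of any $u^\top y_t$ is therefore a convex combination of the $\lambda_{1i}$. It equals $\lambda_{1i}$ at $u=e_i-\lambda_{0i}w_i$. With $V_i=\operatorname{span}(e_i,w_i)$, we obtain
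\begin{equation}\label{rayleigh}
r=\max_i\ \max_{0\ne u\in V_i}\frac{|u^\top\Sigma_1u|}{u^\top\Sigma_0u}.
\end{equation}
The two extreme autocorrelations on $V_i$ are the two candidates for $\lambda_{1i}$ in \cite{Par}. By (\ref{rayleigh}), a wrong candidate never exceeds $r$ in absolute value.

\subsection{The case of cross-correlated errors}
For a full $\Sigma^\varepsilon$, identity (\ref{rayleigh}) fails. Corollary 1 of \cite{Par} represents a diagonalizable VAR in the form (\ref{model}) by adapting a latent $W$ to it. We show that, for the purpose of telling two VARs apart, one known $W$ is equally general.

Let $W=\diag(\nu_1,\dots,\nu_p)^{-1}W_0$, where $\nu_i>0$ and $W_0$ is symmetric and nonnegative with zero diagonal. Two locations are adjacent if their entry in $W_0$ is positive. Given $\bar\lambda$, a \emph{layout of order $n$} consists of the following.
\begin{itemize}
\item For each vertex $v$ of the $n\times n$ grid graph, a connected set $\cX_v$ of at least two locations, called a \emph{district}. Different districts are disjoint and nonadjacent. The largest eigenvalue $\mu_v$ of $W_0$ restricted to $\cX_v$ satisfies $\nu_i/\mu_v<\bar\lambda$ for all $i\in\cX_v$.
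\item For each edge $e=vv'$ of the grid graph, a location $j_e$ outside the districts, called a \emph{gate}. It is adjacent to $\cX_v$ and to $\cX_{v'}$, and to no other district or gate.
\end{itemize}

\begin{theorem}\label{thm:embed}
Suppose that $W$ has a layout of order $6m$. Let $M,M'$ be real diagonalizable $m\times m$ matrices with eigenvalues in $[-\rho,\rho]$ and norms below one. For every $\epsilon>0$ there are two models (\ref{model}) with this $W$, satisfying A1--A3 of section \ref{sec:theory}, such that:
\begin{enumerate}
\item $\lambda_1$ and $\lambda_1'$ consist of the eigenvalues of $M$ and of $M'$, placed on two disjoint sets of locations and completed by zeros;
\item the two models have the same $\Sigma_0$, and for some $S$ with $S\Sigma_0S^\top=I_p$,
\[
SAS^{-1}=M\oplus0,\qquad \|SA'S^{-1}-M'\oplus0\|_F\le\epsilon .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1:} By the \emph{rook matrix} we mean the adjacency matrix of the $n\times(n+1)$ square lattice, $n\ge2$, with rows scaled to unit $L_2$ norm. Thus $p=n(n+1)$ and $\nu_i\le2$. The matrix is nonsingular: the adjacency eigenvalues $2\cos\frac{\pi j}{n+1}+2\cos\frac{\pi l}{n+2}$ do not vanish, because $n+1$ and $n+2$ are coprime.

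Take as districts $L\times L$ squares separated by corridors one location wide. Take as a gate one corridor location between each pair of facing sides. Then $\mu_v=4\cos\frac{\pi}{L+1}$. For every $\bar\lambda>1/2$, a fixed $L$ therefore gives a layout of order $\lfloor n/(L+1)\rfloor$, and Theorem \ref{thm:embed} applies for all $m\le c\sqrt p$. For $\bar\lambda=0.7$, the range used in the simulations of \cite{Par}, $L=4$ suffices.

\medskip\noindent\textbf{Remark 2:} Many other networks have large layouts. Korhonen \cite{Kor} proved that, for some $f(k,d)=O(k^{10}+2^{d^5})$, every graph with maximum degree at most $d$ and treewidth at least $f(k,d)$ has the $k\times k$ grid as an induced minor. Keep the branch sets on every fourth row and column of that grid, and take those at the crossings as districts. Join neighbouring districts by a shortest path through the three branch sets between them. Make the second interior vertex a gate, and add the two remaining pieces of the path to the districts at their ends. Then $\mu_v\ge1$. For $L_2$-normalized adjacency matrices and $\bar\lambda>\sqrt d$, this is a layout of order $\lfloor k/4\rfloor$ when $k\ge8$.

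\section{Estimation procedure}\label{sec:est}
Let $\hat\Sigma_j=(T-1)^{-1}\sum_{t=1}^{T-1}y_{t+j}y_t^\top$ for $j=0,1$, and let $\hat A=\hat\Sigma_1\hat\Sigma_0^{-1}$. We use three estimators. Each is set to one when it is undefined or exceeds one.
\begin{enumerate}
\item $\hat r_0$ is the spectral radius of $\hat A$.
\item $\hat r_1$ is the right-hand side of (\ref{rayleigh}) with $\hat\Sigma_j$ in place of $\Sigma_j$.
\item Let $\cT_k$ be the Chebyshev polynomial of degree $k=\lfloor(\log T)/20\rfloor$, and put
\[
f_s(x)=\cT_k\Big(\frac{x+2}{s+2}\Big),\qquad
\hat r_\pm=\min\{s\in[-1,1]:\tr f_s(\pm\hat A)\le2p\}.
\]
Then $\hat r_2=\max(\hat r_+,\hat r_-)$. This is the test of \cite{Anari}, applied to estimated traces.
\end{enumerate}
Only $\hat r_1$ uses $W$. The constant 20 is chosen for the proof and is not a practical recommendation.

\section{Theoretical results}\label{sec:theory}
Fix $\rho\in(0,1)$ and $\bar\lambda>0$. We assume:
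\begin{itemize}
\item[A1)] $|\lambda_{1i}|\le\rho$ for all $i$;
\item[A2)] $|\lambda_{0i}|\le\bar\lambda$ for all $i$, and $B$ is invertible;
\item[A3)] the $\varepsilon_t$ are independent $N(0,\Sigma^\varepsilon)$, with $\Sigma^\varepsilon$ positive definite;
\item[A4)] $W$ is known and nonsingular, and has zero diagonal.
\end{itemize}
Let $\cF(W)$ be the class of these models. Let $\cF_{\rm diag}(W)$ be the subclass with diagonal $\Sigma^\varepsilon$, and $\cF_\kappa(W)$ the subclass in which $\Sigma^\varepsilon$ has condition number at most $\kappa$. The minimax risk over a class $\mathcal G$ is
\[
\cR_T(\mathcal G)=\inf_{\tilde r}\ \sup_{\mathcal G}E|\tilde r-r|,
\]
where the infimum is over all estimators. Unless stated otherwise, $c,C,T_0$ are positive constants that depend only on $\rho$ and $\bar\lambda$.

We begin with finite dimension.

\begin{theorem}\label{thm:fixed}
Let $p\ge2$, and allow the constants to depend also on $p$. There are a constant $\kappa_0$ and a matrix $W$ with $L_2$-normalized rows, satisfying A4, such that for all $T\ge T_0$ and $\kappa_0\le\kappa\le\infty$,
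\[
c\min\big\{\sqrt{\kappa/T},\,T^{-1/(2p)}\big\}\le\cR_T(\cF_\kappa(W))\le C\min\big\{\sqrt{\kappa/T},\,T^{-1/(2p)}\big\}.
\]
The upper bound holds for every $W$ and is attained by $\hat r_0$. The lower bound uses only models with $\|D(\lambda_0)W\|\le1/2$.
\end{theorem}

This is a statement about uniform accuracy. It does not conflict with root-$T$ limit theory at a fixed model.

\subsection{Minimax rates for high dimensional setups}

\begin{theorem}\label{thm:diag}
For all $p,T\ge2$ and every $W$ satisfying A4,
\[
c\min\Big\{1,\sqrt{\tfrac{\log p}{T}}\Big\}\le\cR_T(\cF_{\rm diag}(W))\le C\min\Big\{1,\sqrt{\tfrac{\log p}{T}}\Big\}.
\]
The upper bound is attained by $\hat r_1$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $W$ be the rook matrix and $\bar\lambda>1/2$. For $T\ge T_0$ and $p\ge(\log T)^3$,
\[
c\min\Big\{1,\Big(\frac{\log p}{\log T}\Big)^2\Big\}\le\cR_T(\cF(W))\le C\min\Big\{1,\Big(\frac{\log p}{\log T}\Big)^2\Big\}.
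\]
The upper bound is attained by $\hat r_2$, and it holds for every $W$, every $\bar\lambda$ and every $p\ge2$.
\end{theorem}

So on the lattice $r$ is uniformly consistently estimable if and only if $\log p=o(\log T)$, and knowing $W$ improves the risk by at most a constant factor. By Remark 2, the same proof gives the same rate on every network of maximum degree $d$ and treewidth at least $p^\alpha$, if $\bar\lambda>\sqrt d$ and $p\ge(\log T)^{20/\alpha}$. The constants then depend also on $d$ and $\alpha$.

When $p$ is a large power of $T$, the uncertainty covers almost the whole stationary range.

\begin{corollary}\label{cor:test}
Let $W$ be the rook matrix, $\bar\lambda>1/2$ and $0<r_0<r_1\le\rho$. Allow the constants to depend also on $r_0,r_1$. If $T\ge T_0$ and $p\ge T^C$, then $\cF(W)$ contains two models with $r\le r_0$ and $r'=r_1$ whose samples are at total variation distance at most $CT^{-1/2}$.
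\end{corollary}

\noindent\textbf{Remark 3:} These lower bounds are not caused by a failure of identification. The law of the sample is continuous in the parameters, so we may perturb both models until the $\lambda_{1i}$ are distinct and the $\lambda_{0i}$ are nonzero. They then satisfy assumptions A1--A4 of \cite{Par}. Each left eigenvector of $A$ has as its support the closed neighbourhood of one location, and on the lattice no closed neighbourhood contains another. Hence each pair $(\lambda_{0i},\lambda_{1i})$ is identified.

Nevertheless, some $\lambda_{1i}$ differs by a constant between two asymptotically indistinguishable models. This contradicts Theorem 4(ii) of \cite{Par}. Theorem \ref{thm:embed} with $M=M'$ already gives such a contradiction, by moving a coefficient to another location. Theorem \ref{thm:main} measures what is still lost when the labels are ignored.

\medskip\noindent\textbf{Remark 4:} What fails is the choice between the two roots. In our examples the standardized transition matrices have norm bounded away from one. The standardized $2\times2$ Yule--Walker matrix of $(y_{it},w_i^\top y_t)$ is therefore estimated with error $O_p(T^{-1/2})$, uniformly in $p$. Since $\lambda_{1i}$ is one of its eigenvalues, inequality (\ref{elsner}) below places $\lambda_{1i}$ within $O_p(T^{-1/4})$ of one of the two estimated eigenvalues.

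\section{Two possible remedies}\label{sec:restr}
\subsection{Restricting the spatial coefficients}
The rook matrix has $\|W\|\le2$, because $W\diag(\nu_i)^{-1}$ is the symmetrically normalized adjacency matrix, which has norm one. The next result therefore covers every $\bar\lambda<1/2$.

\begin{theorem}\label{thm:below}
Suppose that $\bar\lambda\|W\|\le\gamma<1$. For $T\ge T_0$ and $3\le p\le T^{1/6}$,
\[
\cR_T(\cF(W))\le C\Big(\frac{\log\log p}{\log T}\Big)^2,
\]
where $C$ depends also on $\gamma$.
\end{theorem}

For $p$ of order $T^a$ with $0<a<1/6$, uniform consistency on the lattice is thus possible when $\bar\lambda<1/2$ and impossible when $\bar\lambda>1/2$.

\subsection{Requiring a well-conditioned observed process}
One might hope to exclude the hard cases by conditions on $\Sigma_0$ and $\|A\|$. For general spatial matrices this does not work.

\begin{theorem}\label{thm:white}
Let $\bar\lambda\ge2$, $T\ge T_0$ and $p\ge(\log T)^3$. There is a matrix $W$, depending on $p$ and $T$, that satisfies A4 and has $L_2$-normalized rows, for which the lower bound of Theorem \ref{thm:main} holds over the models in $\cF(W)$ with $\Sigma_0=I_p$ and $\|A\|\le2/3$.
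\end{theorem}

For the rook matrix, we have not determined the exact rate when $\bar\lambda\le1/2$ or when $p$ is fixed. Nor do we quantify the condition number of $\Sigma^\varepsilon$ in the models used for Theorems \ref{thm:main} and \ref{thm:white}.

\appendix
\section{Appendix}
Write $\TV$ for the total variation distance between the laws of the sample under two models. We use Le Cam's inequality
\begin{equation}\label{lecam}
\max\{E|\tilde r-r|,\ E'|\tilde r-r'|\}\ge\tfrac12|r-r'|(1-\TV),
\end{equation}
and two bounds for Chebyshev polynomials of any degree $l\ge1$:
\begin{equation}\label{cheb}
|\cT_l(z)|\ge|z|^l\quad(z\in\mathbb C,\ |z|\ge1),\qquad \cT_l(1+x)\ge\tfrac12(1+\sqrt{2x})^l\quad(x\ge0).
\end{equation}
For the first, the roots $x_j$ are symmetric about zero, so
\[
|\cT_l(z)|^2=4^{l-1}\prod_j|z^2-x_j^2|\ge|z|^{2l}4^{l-1}\prod_j(1-x_j^2)=|z|^{2l}.
\]
The second follows from $\cT_l(\cosh\theta)=\cosh l\theta$.

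Lemmas \ref{lem:tv}--\ref{lem:pair} construct two close VARs with different spectral radii. Lemmas \ref{lem:pert} and \ref{lem:grid} prepare the embedding, and Lemma \ref{lem:sample} serves the upper bounds.

\begin{lemma}\label{lem:tv}
Let two stationary Gaussian VARs have the same $\Sigma_0$, and let $M,M'$ be their transition matrices standardized by the same $S$. If $\|M\|,\|M'\|\le R<1$, then $\TV\le C_R\sqrt T\,\|M-M'\|_F$.
\end{lemma}
\textbf{Proof.} The first observation has the same law in both models. Put $\Omega=I-MM^\top$ and $\Omega'=I-M'M'^\top$. Each transition adds
\[
\tfrac12\tr\{(M-M')^\top\Omega'^{-1}(M-M')\}+\tfrac12\sum_j(\xi_j-1-\log\xi_j)
\]
to the Kullback--Leibler divergence, where the $\xi_j$ are the eigenvalues of $\Omega'^{-1/2}\Omega\,\Omega'^{-1/2}$. Both $\Omega$ and $\Omega'$ lie between $(1-R^2)I$ and $I$, and $\|\Omega-\Omega'\|_F\le2\|M-M'\|_F$. The display is therefore at most $C_R\|M-M'\|_F^2$. Apply Pinsker's inequality. \qqed

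\begin{lemma}\label{lem:rank}
Let $P,Q$ be real monic polynomials of degree $m$. Suppose that $P$ has distinct roots $x_1,\dots,x_m\in(-R,R)$ and that $|Q/P-1|\le\epsilon$ on $|z|=R$. Write $1-Q(z)/P(z)=\sum_jh_j/(z-x_j)$. For $\sigma\ge0$ put
\[
X=\diag(x_j),\qquad X'=X+\one h^\top,\qquad \Gamma=\sum_{l\ge0}R^{-2l}X^l\one\one^\top X^l+\sigma^2I .
\]
Then $M=\Gamma^{-1/2}X\Gamma^{1/2}$ and $M'=\Gamma^{-1/2}X'\Gamma^{1/2}$ have characteristic polynomials $P$ and $Q$, and
\[
\|M\|\le R,\qquad \|M-M'\|_F^2\le R^2\epsilon^2+\sigma^2\|h\|^2 .
\]
\end{lemma}
\textbf{Proof.} We have $\det(zI-X')=P(z)\{1-h^\top(zI-X)^{-1}\one\}=Q(z)$. The vectors $X^l\one$ span $\mathbb R^m$, so $\Gamma$ is positive definite. From $X\Gamma X\preceq R^2\Gamma$ we get $\|M\|\le R$. From $\Gamma\succeq\one\one^\top$ we get $\one^\top\Gamma^{-1}\one\le1$. Hence
\[
\|M-M'\|_F^2=(\one^\top\Gamma^{-1}\one)(h^\top\Gamma h)\le\sum_lR^{-2l}(h^\top X^l\one)^2+\sigma^2\|h\|^2 .
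\]
On $|z|=R$ we have $1-Q/P=\sum_l(h^\top X^l\one)z^{-l-1}$. By Parseval's identity, the sum in the display is at most $R^2\epsilon^2$. \qqed

\begin{lemma}\label{lem:poly}
For integers $d\ge1$ and $q\ge2$ there are monic polynomials $P_0,Q_0$ of equal degree at most $3^{qd}$ with the following properties. The point $1$ is a simple root of $Q_0$. All its other roots, and all roots of $P_0$, lie in $[0,1/q]$. For $|w|>1$, the branch of the logarithm that vanishes at infinity satisfies
\[
\Big|\log\frac{Q_0(w)}{P_0(w)}\Big|\le\frac{|w|}{|w|-1}\,(|w|-1/q)^{-d}.
\]
\end{lemma}
\textbf{Proof.} Let $x_j=j/(qd)$ for $0\le j<d$, and let $\Delta$ be the forward difference with step $1/(qd)$. For a polynomial $f$ of degree below $d$, Newton's formula gives
\[
f(1)=\sum_{i<d}\binom{qd}{i}\Delta^if(0)=\sum_{j<d}n_jf(x_j).
\]
The $n_j$ are integers with $\sum n_j=1$ and $\sum|n_j|\le\sum_i\binom{qd}{i}2^i\le3^{qd}$. Set
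\[
P_0(w)=\prod_{n_j>0}(w-x_j)^{n_j},\qquad Q_0(w)=(w-1)\prod_{n_j<0}(w-x_j)^{-n_j}.
\]
Let $\omega(x)=\prod_j(x-x_j)$ and apply the formula to $f(x)=\{\omega(w)-\omega(x)\}/\{\omega(w)(w-x)\}$. This gives
\[
\frac{\partial}{\partial w}\log\frac{Q_0(w)}{P_0(w)}=\frac1{w-1}-\sum_j\frac{n_j}{w-x_j}=\frac{\omega(1)}{\omega(w)(w-1)} .
\]
At a point of modulus $t>1$, this is at most $\frac{t}{t-1}(t-1/q)^{-d-1}$ in absolute value. Integrate along the ray from $w$ to infinity. \qqed

\begin{lemma}\label{lem:pair}
Let $\delta=\min(\rho,1/4)$, $T\ge2$, $b=\lceil\log_2T\rceil$ and $\bar m\ge9b$. For some $m\le\bar m$ there are $m\times m$ matrices $M,M'$, each with distinct eigenvalues in $[0,\delta]$, such that $\|M\|\le1/2$ and $\|M-M'\|_F\le2/T$. Moreover, $\delta$ is an eigenvalue of $M'$, and it exceeds all other eigenvalues of $M'$ and all eigenvalues of $M$ by at least
\[
c\min\{1,\ b^{-2}\log^2(\bar m/b)\}.
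\]
\end{lemma}
\textbf{Proof.} Put $d=\min\{b,\lfloor\log_9(\bar m/b)\rfloor\}$ and $l=\lceil b/d\rceil$, so that $l\le b$ and $l\le2b/d$. Take $P_0,Q_0$ from Lemma \ref{lem:poly} with $q=2$. Following \cite{Anari}, let $P,Q$ be the monic multiples of $P_0(w(z))$ and $Q_0(w(z))$, where $w(z)=\cT_l(2z/\delta-1)$. Their common degree is at most $l\,9^d\le\bar m$.

All their roots have the form $\delta(1+\cos\theta)/2$ with $\theta\in[0,\pi]$, and $\delta$ is a simple root of $Q$. Every other root has either $\cos l\theta\le1/2$, or $\cos l\theta=1$ with $\theta>0$. In both cases $\theta\ge\pi/(3l)$, so the distance from $\delta$ is at least $\delta\sin^2\{\pi/(6l)\}\ge\delta/(4l^2)$.

On $|z|=1/2$ we have $|w(z)|\ge3^l$ by (\ref{cheb}). Hence $|\log(Q/P)|\le\frac32\,2^{-ld}\le3/(2T)$, and $|Q/P-1|\le3/T$. Move the roots other than $\delta$ slightly, so that they are distinct, lie in $[0,\delta-\delta/(5l^2)]$, and give $|Q/P-1|\le4/T$. The gap is now at least $\delta d^2/(20b^2)$. Apply Lemma \ref{lem:rank} with $R=1/2$ and $\sigma=0$. \qqed

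\begin{lemma}\label{lem:pert}
Let $F,H$ be symmetric, let the columns of $\Phi$ be a basis of $\ker F$, and let $\Phi^\top H\Phi$ be invertible. Then $F+\tau H$ is invertible for small $\tau>0$, and
\[
\tau(F+\tau H)^{-1}\to\Phi(\Phi^\top H\Phi)^{-1}\Phi^\top\qquad(\tau\downarrow0).
\]
\end{lemma}
\textbf{Proof.} The right-hand side does not depend on the choice of basis. In orthonormal coordinates adapted to $\ker F$ and its complement,
\[
F+\tau H=(\sqrt\tau I\oplus I)\,N_\tau\,(\sqrt\tau I\oplus I),\qquad N_\tau\to H_{11}\oplus F_{22}.
\]
This limit is invertible, so $\tau(F+\tau H)^{-1}\to H_{11}^{-1}\oplus0$. \qqed

The next proof uses the classical star--mesh transformation to let two connections cross in the plane. Simulating one interaction graph by another through perturbation is familiar from spectral graph theory \cite{CdV} and from Hamiltonian complexity \cite{OT}.

\begin{lemma}\label{lem:grid}
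The $3s\times3s$ grid graph has vertices $v_1,\dots,v_s$ with the following property. For every invertible symmetric $s\times s$ matrix $G$, there are invertible symmetric matrices $K$, supported on the diagonal and the edges of the grid, whose blocks $((K^{-1})_{v_av_b})_{a,b}$ are arbitrarily close to $G$.
\end{lemma}
\textbf{Proof.} Divide the grid into $3\times3$ cells $(a,b)$, $1\le a,b\le s$. Call the four side midpoints of a cell \emph{ports}, and its centre and corners \emph{auxiliary} vertices. Two ports are \emph{linked} if they lie in the same cell or face each other in adjacent cells.

Take the auxiliary block of $K$ to be the identity. The Schur complement on the ports is then $\bar K=K_{\rm ports}-\sum_uk_uk_u^\top$, where $k_u$ holds the edge weights at the auxiliary vertex $u$. We can make $\bar K$ equal to any symmetric matrix supported on the diagonal and the links. In each cell, the four weights at the centre set the two entries between opposite ports. The two weights at each corner then correct the entry between the two ports next to it. Diagonal entries and entries between facing ports are set directly in $K_{\rm ports}$. When $\bar K$ is invertible, so is $K$, and the port block of $K^{-1}$ is $\bar K^{-1}$.

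Let \emph{cross} $a$ consist of the left and right ports of the cells in row $a$, together with the top and bottom ports of the cells in column $a$. The $s$ crosses partition the ports. Each is connected by links, its two arms meeting in cell $(a,a)$. Let $F$ be the Laplacian of the links within crosses. The indicator vectors of the crosses form a basis $\Phi$ of $\ker F$. Define a symmetric $H$ by
\[
x^\top Hx=\sum_{a,b}(G^{-1})_{ab}\,x_{{\rm left}(a,b)}\,x_{{\rm top}(a,b)} .
\]
It is supported on links, and $\Phi^\top H\Phi=G^{-1}$. For $\bar K=\tau^{-1}F+H$, Lemma \ref{lem:pert} gives $\bar K^{-1}\to\Phi G\Phi^\top$. Take for $v_a$ any port of cross $a$. \qqed

\begin{lemma}\label{lem:sample}
For a model satisfying A1--A3, put $S=\Sigma_0^{-1/2}$, $M=SAS^{-1}$, $\hat M=S\hat AS^{-1}$ and
\[
\zeta=\|S\hat\Sigma_0S-I\|_F+\|S\hat\Sigma_1S-M\|_F .
\]
\begin{itemize}
\item[(a)] $E\zeta^2\le Cp^3/T$, with $C$ depending only on $\rho$.
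\item[(b)] For any data with $\zeta\le1/2$, $\hat A$ is defined and $\|\hat M-M\|\le2\zeta$.
\item[(c)] If $\|N\|\le2$ and $|s|\le1$, then $\|f_s(\pm N)-f_s(\pm M)\|\le\frac32T^{1/8}\|N-M\|$.
\end{itemize}
\end{lemma}
\textbf{Proof.} (a) A Schur form of $M$ is a diagonal matrix of norm at most $\rho$ plus a strictly triangular matrix of norm at most $2$. Any product of these that contains $p$ strictly triangular factors vanishes. With $a=(1-\rho)/2$,
\[
\|M^l\|\le\sum_{j<p}\binom lj2^j\rho^{l-j}\le(2/a)^p(1-a)^l .
\]
Since also $\|M^l\|\le1$, we get $\sum_l\|M^l\|\le Cp$. The autocovariances of $Sy_t$ are the powers of $M$. By Isserlis' formula, each entry of $S\hat\Sigma_jS$ has variance at most $4(T-1)^{-1}\sum_l\|M^l\|$. These entries are unbiased, and there are $2p^2$ of them.

(b) Use $\hat M-M=\{(S\hat\Sigma_1S-M)-M(S\hat\Sigma_0S-I)\}(S\hat\Sigma_0S)^{-1}$.

(c) On $|z|=3$ the argument of $\cT_k$ has modulus at most $5$, so $|f_s(z)|\le12^k\le T^{1/8}$. On that circle the resolvents of $\pm N$ and $\pm M$ have norms at most $1$ and $1/2$. Apply Cauchy's formula and the resolvent identity. \qqed

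\noindent\textbf{Proof of Theorem \ref{thm:embed}.}
Write $M=U^{-1}\Lambda U$ and $M'=U'^{-1}\Lambda'U'$, with $\Lambda,\Lambda'$ diagonal. Rescale $U'$ so that $N=U'U^{-1}$ has norm below one, and put
\[
Z=\begin{pmatrix}0&N^\top\\N&0\end{pmatrix}.
\]
Both $Z$ and $G=Z-I_{2m}$ are symmetric and invertible, and
\begin{equation}\label{conj}
Z^{-1}(0\oplus\Lambda')Z=(N^{-1}\Lambda'N)\oplus0=(UM'U^{-1})\oplus0 .
\end{equation}
Take $K$ and $v_1,\dots,v_{2m}$ from Lemma \ref{lem:grid} for this $G$.

\emph{The first spatial filter.} Write $\alpha_i=\lambda_{0i}/\nu_i$, so that $B=I-D(\alpha)W_0$. For numbers $c_v,g_e$ chosen below, set
\[
\alpha_i=(\mu_v+\tau c_v)^{-1}\ \ (i\in\cX_v),\qquad \alpha_{j_e}=\tau g_e,\qquad \alpha_i=0\ \text{ elsewhere}.
\]
Let $\cX$ be the union of the districts, and let $h_e$ be column $j_e$ of $W_0$ restricted to $\cX$. Suppose that $Bx=D(\alpha)f$, with $f$ supported on $\cX$. Then $x$ vanishes outside the districts and gates, and $x_{j_e}=\tau g_eh_e^\top x_\cX$. Substituting in the rows indexed by $\cX$ gives $(F+\tau H)x_\cX=f_\cX$, where
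\[
F=\bigoplus_v\{\mu_vI-(W_0)_{\cX_v\cX_v}\},\qquad H=\bigoplus_vc_vI-\sum_eg_eh_eh_e^\top .
\]

By the Perron--Frobenius theorem, $\ker F$ has an orthonormal basis $\Phi=(\phi_v)$, with $\phi_v$ positive on $\cX_v$ and zero elsewhere. Off the diagonal, $\Phi^\top H\Phi$ is supported on the grid edges. Its entry at $e=vv'$ is $-g_e(\phi_v^\top h_e)(\phi_{v'}^\top h_e)$, and both inner products are positive. We can therefore choose the $g_e$, and then the $c_v$, so that $\Phi^\top H\Phi=K$. By Lemma \ref{lem:pert}, $B$ is invertible for small $\tau>0$, and
\begin{equation}\label{green}
\tau\,(B^{-1}D(\alpha))_{\cX\cX}\to\Phi K^{-1}\Phi^\top .
\end{equation}

\emph{The second spatial filter.} Pick $i_a\in\cX_{v_a}$ for $a\le2m$. Let $\cI=\{i_1,\dots,i_{2m}\}$ and $\varphi_a=\phi_{v_a}(i_a)$. Define $\alpha'$ by $1/\alpha'_{i_a}=1/\alpha_{i_a}+\tau\varphi_a^{-2}$, and $\alpha'_i=\alpha_i$ for $i\notin\cI$. For small $\tau$, the definition of a layout gives $|\lambda_{0i}|,|\lambda'_{0i}|<\bar\lambda$ for all $i$. For $i=i_a$,
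\[
e_i^\top B'=(\alpha_i'/\alpha_i)\,e_i^\top B+\tau\alpha'_i\varphi_a^{-2}e_i^\top .
\]
List the locations in $\cI$ first and put $J=\diag(\mu_{v_a}\varphi_a)$. By (\ref{green}),
\[
B'B^{-1}=\begin{pmatrix}Y&Y_1\\0&I\end{pmatrix},\qquad
\tilde Z:=JYJ^{-1}\to I_{2m}+((K^{-1})_{v_av_b})_{a,b}\quad(\tau\downarrow0).
\]
By choosing first $K$ and then $\tau$, we make $\tilde Z$ as close to $Z$ as we wish. In particular, $B'$ is invertible.

\emph{The dynamics and the errors.} On $\cI$ take $D(\lambda_1)=\Lambda\oplus0$ and $D(\lambda'_1)=0\oplus\Lambda'$. Set all other dynamic coefficients to zero. For $\vartheta>0$ let
\[
S=\big[\{(U^{-1}\oplus I_m)J\}\oplus\vartheta I_{p-2m}\big]B .
\]
Then $SAS^{-1}=M\oplus0$. For the second model,
\[
BA'B^{-1}=\begin{pmatrix}Y^{-1}(0\oplus\Lambda')Y&Y^{-1}(0\oplus\Lambda')Y_1\\0&0\end{pmatrix}.
\]
The upper left block of $SA'S^{-1}$ is thus $(U^{-1}\oplus I)\tilde Z^{-1}(0\oplus\Lambda')\tilde Z(U\oplus I)$. By (\ref{conj}), it is arbitrarily close to $M'\oplus0$. With $K$ and $\tau$ now fixed, the upper right block is proportional to $1/\vartheta$, and the lower blocks vanish. For large $\vartheta$ we obtain $\|SA'S^{-1}-M'\oplus0\|_F\le\epsilon$ and $\|SA'S^{-1}\|<1$. Define the two error covariances by (\ref{cov}). \qqed

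\noindent\textbf{Proof of Theorem \ref{thm:fixed}.}
\emph{Upper bound.} We use two perturbation results for $p\times p$ matrices \cite[Chapter VIII]{Bhatia}. By Elsner's theorem, the Hausdorff distance between the spectra of $M$ and $\hat M$ is at most
\begin{equation}\label{elsner}
(\|M\|+\|\hat M\|)^{1-1/p}\,\|\hat M-M\|^{1/p}.
\end{equation}
If $VMV^{-1}$ is diagonal, the Bauer--Fike theorem and continuity of eigenvalues also bound it by $2p\|V\|\|V^{-1}\|\|\hat M-M\|$.

Take $V=B\Sigma_0^{1/2}$. Then $VV^\top=\sum_{l\ge0}D(\lambda_1)^l\Sigma^\varepsilon D(\lambda_1)^l$ has condition number at most $\kappa/(1-\rho^2)$. On $\{\zeta\le1/2\}$ we get $|\hat r_0-r|\le C\min(\zeta^{1/p},\sqrt\kappa\,\zeta)$. By Lemma \ref{lem:sample}(a), the complement has probability at most $C/T$. That lemma and Jensen's inequality give the bound.

\emph{Lower bound.} Let $\theta_j=(2j-1)\pi/(2p)$, $x_j=\cos\theta_j$ and $x'_j=\cos\{\theta_j+(-1)^j\eta/p\}$. Then $\cT_p(x_j)=0$ and $\cT_p(x_j')=\sin\eta$. Let $\ell_j$ be the Lagrange polynomials for the nodes $x_j$, and put $\mathcal L=(\ell_j(x'_i))_{i,j}$. Write $\sin\eta/\cT_p(z)=\sum_jh_j/(z-x_j)$. Since $\mathcal L\one=\one$ and $(x_i'-x_j)\mathcal L_{ij}=h_j$, we have
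\begin{equation}\label{lagr}
\mathcal L\{D(x)+\one h^\top\}=D(x')\mathcal L .
\end{equation}

Let $\mathcal L_0$ be the diagonal part of $\mathcal L$. The function $\det(\mathcal L-\mathcal L_0)$ is analytic in $\eta$. It is nonzero at $\eta=2\pi$, where the $x'_j$ are obtained from the $x_j$ by a cycle of length $p$, so that $\mathcal L$ is a permutation matrix with zero diagonal. Also $\mathcal L\to I$ as $\eta\to0$. We may thus fix a small $\eta>0$ such that $B'=\mathcal L_0^{-1}\mathcal L$ satisfies $\|I-B'\|\le\min(\bar\lambda,1/2)$ and $I-B'$ is nonsingular. Define $W$ and $\lambda'_0$ by $I-B'=D(\lambda_0')W$, with unit rows in $W$.

For $0<\delta\le\min(\rho,1/4)$, compare $(\lambda_0,\lambda_1)=(0,\delta x)$ with $(\lambda'_0,\delta x')$. Then $r'-r\ge\delta(x_1'-x_1)\ge c\delta$. By (\ref{lagr}), $A$ and $A'$ are the matrices $X$ and $X'$ of Lemma \ref{lem:rank} for $1-Q(z)/P(z)=\sin\eta/\cT_p(z/\delta)$, whose residues are $\delta h_j$. By (\ref{cheb}), we may take $R=1/2$ and $\epsilon=(2\delta)^p$. With $\kappa_0=17(2p+1)$ and $\sigma^2=\kappa_0/\kappa$, the lemma gives
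\[
\|M-M'\|_F^2\le C(\delta^{2p}+\delta^2/\kappa).
\]

Let $\delta$ be a small multiple of $\min\{\sqrt{\kappa/T},T^{-1/(2p)}\}$, and use (\ref{cov}) with $S=\Gamma^{-1/2}$. Then $\|M'\|\le2/3$, and Lemma \ref{lem:tv} gives $\TV\le1/2$. In both models the condition numbers of $B$, $I-MM^\top$ and $\Gamma$ are at most $3$, $9/5$ and $(2p+1)/\sigma^2$. The condition number of $\Sigma^\varepsilon$ is therefore at most $\kappa$. Apply (\ref{lecam}). \qqed

\noindent\textbf{Proof of Theorem \ref{thm:diag}.}
\emph{Upper bound.} Let $u^\top\Sigma_0u=1$. The series $u^\top y_t$ is a sum of independent AR(1) processes, so its $T\times T$ covariance matrix has norm at most $(1+\rho)/(1-\rho)$. The Hanson--Wright inequality \cite{RV} gives
\[
\Pr\{|u^\top(\hat\Sigma_j-\Sigma_j)u|>x\}\le2e^{-cTx^2}\qquad(0<x\le1,\ j=0,1).
\]
For each $i$, apply this to a $\Sigma_0$-orthonormal basis $u_1,u_2$ of $V_i$ and to $(u_1+u_2)/\sqrt2$. Outside an event of probability $12pe^{-cTx^2}$, polarization shows that both errors are at most $3x\,u^\top\Sigma_0u$ for all $u\in V_i$ and all $i$. For $x\le1/6$, (\ref{rayleigh}) then gives $|\hat r_1-r|\le12x$. Integrate this tail bound, using $|\hat r_1-r|\le1$.

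\emph{Lower bound.} Take $\lambda_0=0$ and $\Sigma_0=I_p$. Compare $\lambda_1=0$ with the uniform mixture of the $p$ models $\lambda_1=\beta e_i$, where $\beta=\min\{\rho,1/5,\sqrt{\log p/(3T)}\}$. The $T\times T$ matrix $N=(\beta^{|s-t|})_{s,t}-I$ satisfies $\|N\|\le1/2$ and $\|N\|_F^2\le3T\beta^2$. Under $\lambda_1=0$, the $p$ likelihood ratios are independent. Each has second moment $\det(I-N^2)^{-1/2}\le\exp(\|N\|_F^2)\le p$. The $\chi^2$ divergence of the mixture is thus at most one, and $\TV\le1/2$. Inequality (\ref{lecam}) applies, because $r=\beta$ for every component of the mixture. \qqed

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\emph{Upper bound.} The error is at most $2$, so we may assume that $p\le T^{1/6}$. Put $\zeta_0=T^{-1/8}/12$. By Lemma \ref{lem:sample}(a), $\Pr(\zeta\ge\zeta_0)\le CT^{-1/4}$, which is negligible. On $\{\zeta<\zeta_0\}$, parts (b) and (c) give $|\tr f_s(\hat A)-\tr f_s(A)|\le p$ for all $|s|\le1$.

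Let $r_+=\max_i\lambda_{1i}$. At $s=r_+$ we have $\tr f_s(A)\le p$, so $\hat r_+\le r_+$. At $s=\hat r_+$ we have $\tr f_s(A)\le3p$. Each $f_s(\lambda_{1i})$ is at least $-1$, because the argument of $\cT_k$ is positive. Hence
\[
\cT_k\{1+(r_+-\hat r_+)/3\}\le f_s(r_+)\le4p .
\]
By (\ref{cheb}), $r_+-\hat r_+\le C(\log p/k)^2$. The same argument applies to $-A$ and $\hat r_-$.

\emph{Lower bound.} By Remark 1, Theorem \ref{thm:embed} applies for all $m\le\bar m$, where $\bar m\ge c\sqrt p$. Since $p\ge(\log T)^3$, for large $T$ we have $\bar m/b\ge cp^{1/6}\ge\max(9,p^{1/7})$, with $b$ as in Lemma \ref{lem:pair}. Embed the matrices of that lemma with $\epsilon=1/T$. The resulting models satisfy
\[
r'-r\ge c\min\{1,(\log p/\log T)^2\}.
\]
Their standardized transition matrices have norms at most $2/3$ and are at Frobenius distance at most $3/T$. Lemma \ref{lem:tv} gives $\TV\le CT^{-1/2}$, and (\ref{lecam}) completes the proof. \qqed

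\noindent\textbf{Proof of Corollary \ref{cor:test}.}
Let $R=(1+r_1)/2$. Choose $q\ge2$ so that $r_1/q<r_0$ and $\gamma=R/r_1-1/q>1$. Apply Lemma \ref{lem:poly} with $d=\lceil\log T/\log\gamma\rceil$, and let $P,Q$ be the monic multiples of $P_0(z/r_1)$ and $Q_0(z/r_1)$. Their degree is at most $3^{qd}\le T^{C}$, and $|Q/P-1|\le C/T$ on $|z|=R$. Separate the multiple roots slightly within $[0,r_0]$. Now apply Lemma \ref{lem:rank} with $\sigma=0$, then Theorem \ref{thm:embed} with $\epsilon=1/T$, and finally Lemma \ref{lem:tv}. \qqed

\noindent\textbf{Proof of Theorem \ref{thm:below}.}
The quantity $\zeta$ can be computed from the data for each candidate model. Enumerate a countable dense subset of $\cF(W)$, and report the persistence of the first candidate with $\zeta'<\zeta_0=T^{-1/8}/12$. Report zero if there is none. Outside an event of probability $CT^{-1/4}$, the true model has $\zeta<\zeta_0$, and then a candidate exists by continuity.

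Comparison with $\hat\Sigma_0$ gives $\Sigma_0/3\preceq\Sigma_0'\preceq3\Sigma_0$. By Lemma \ref{lem:sample}(b), applied to both models,
\[
\|\Sigma_0^{-1/2}(A'-A)\Sigma_0^{1/2}\|\le2\zeta_0+3\cdot2\zeta_0=8\zeta_0 .
\]
By part (c), $f_s(A')-f_s(A)$ has spectral radius at most one for all $|s|\le1$.

By symmetry, suppose that $s=\max_i\lambda_{1i}\le\max_i\lambda_{1i}'=s+\Delta$. Then
\[
B'\{f_s(A')-f_s(A)\}B'^{-1}=f_s(D(\lambda'_1))-N,\qquad N=B'B^{-1}f_s(D(\lambda_1))BB'^{-1},
\]
and $\|N\|\le\{(1+\gamma)/(1-\gamma)\}^2$. Let $U$ be an upper triangular complex Schur form of the left-hand side. Its diagonal entries have modulus at most one, and $\|U-U^*\|\le2\|N\|$.

We now use triangular truncation, in the spirit of \cite{Kahan}. By repeated bisection of the indices, the strictly upper triangular part of a matrix is a sum of $\lceil\log_2p\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Applied to $U-U^*$, this gives $\|U\|\le1+2\|N\|\lceil\log_2p\rceil$. Hence
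\[
\cT_k(1+\Delta/3)\le\|f_s(D(\lambda_1'))\|\le C\log p,
\]
and (\ref{cheb}) gives $\Delta\le C(\log\log p/k)^2$. The smallest coefficients are treated in the same way. \qqed

\noindent\textbf{Proof of Theorem \ref{thm:white}.}
Take $M,M'$ from Lemma \ref{lem:pair} with $\bar m=\lfloor p/3\rfloor$. Let $\beta_i,\beta_i'$ be their eigenvalues, with $\beta'_m=\delta$, and let the row vectors $x_i,x'_i$ be corresponding left eigenvectors. After a common rotation, we may assume that $x'_m=e_m^\top$. Put
\[
N=M\oplus\diag(\beta_1,\dots,\beta_m)\oplus\diag(\beta_1',\dots,\beta'_{m-1},0),
\]
and define $N'$ by replacing $M$ with $M'$. The spectral radii of $N$ and $N'$ differ by at least the gap in Lemma \ref{lem:pair}.

Let $g_i,f_i,f'_i$ be the unit row vectors of the three blocks, and regard $x_i,x_i'$ as vectors in the first block. For $\tau>0$ set
\[
u_i=f_i+\tau x_i\ \ (i\le m),\qquad u'_i=f'_i+\tau x'_i\ \ (i<m),\qquad u'_m=g_m .
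\]
Then $\{u_i,f_i,f'_i\}$ is a basis of left eigenvectors of $N$, and $\{u'_i,f_i,f'_i\}$ is one for $N'$. Put $(k_i,l_i)=(f'_i,g_i)$ for $i<m$, and $(k_m,l_m)=(g_m,f'_m)$. Let $O_\tau$ have rows
\[
o_i=\frac{u_i+u'_i}{\sqrt2},\qquad o_{m+i}=\frac{f_i-k_i}2+\frac{l_i}{\sqrt2},\qquad o_{2m+i}=\frac{f_i-k_i}2-\frac{l_i}{\sqrt2}.
\]
The matrix $O_0$ is orthogonal. Define $A=O_\tau NO_\tau^{-1}$ and $A'=O_\tau N'O_\tau^{-1}$. Their left eigenvectors are those above, written in the basis $(o_j)$.

Assign $u_i$ (or $u_i'$ in the second model) to location $i$, $f_i$ to location $m+i$, and $f'_i$ to location $2m+i$. As $\tau\to0$, the vector assigned to location $j$ tends to a unit vector whose $j$-th coordinate has modulus $1/2$ or $1/\sqrt2$. After division by that coordinate, it takes the form $e_j^\top-\lambda_{0j}w_j^\top$, where $w_{jj}=0$, $\|w_j\|=1$ and $|\lambda_{0j}|<2$ for small $\tau$. Since $u_i+u_i'=\sqrt2\,o_i$, the coordinates of $u_i$ and $u_i'$ other than the $i$-th are opposite. Both models therefore have the same $W$.

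Add $p-3m$ locations with zero coefficients and arbitrary unit rows of weights. Then perturb $W$ slightly, keeping its zero diagonal and unit rows, to make it nonsingular. If $\tau$ and then this perturbation are small enough, we have $\|A\|,\|A'\|\le2/3$ and $\|A-A'\|_F\le3/T$. Use (\ref{cov}) with $S=I_p$, and conclude by Lemma \ref{lem:tv} and (\ref{lecam}). \qqed

\end{document}
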